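# Inverse Decision Theory for Privately Informed Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse decision theory (IDT) recovers an expert's loss function from her decisions, provided that the machine sees the evidence she uses. If she has private evidence, what looks like a preference may be better information. We prove that the two can be separated without outcome labels and without a parametric model of the evidence. The expert is Bayesian, and her private signal is independent of the machine's features given the label. For any finite numbers of labels and actions and any generic loss, her decision frequencies determine her Bayes rule. They also determine her signal, up to Blackwell equivalence, if it never rules out a label. For binary decisions we give an explicit equation for her threshold $\tau$ and find the minimax rates. The optimal error is of order $n^{-\min(\tau,1-\tau)}$ when the machine selects $n$ cases, with an extra factor $\log n$ at $\tau=1/2$. It is of order $n^{-\min(\tau,1-\tau)/2}$ when the machine only watches.

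## 1 INTRODUCTION

A doctor who orders a biopsy for a patient whom a model rates as low risk may be very averse to missed cancers. She may also have noticed something that the model cannot see. A machine that is to act on her behalf needs to tell these explanations apart, since only the first is a reason to change its own threshold.

IDT avoids the question by assuming that the observer has the expert's evidence [Swartz et al., 2006, Laidlaw and Russell, 2021]. Cooperative inverse decision theory (CIDT) lets the machine select cases and admits experts with additional information [Robertson et al., 2023]. It represents such an expert by a random threshold and elicits a quantile of that threshold. That this quantile equals the expert's true threshold is an assumption. For an honest Bayesian expert, the median can be off by a factor of two (Section 3.2).

We show that the true preference can nevertheless be recovered from the same data. Our contributions are the following.

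1. **An Equation for the Threshold.** For binary decisions, a weighted average of the expert's decision frequencies, with weights indexed by $s\in(0,1)$, has the sign of $s-\tau^*$ whatever her private signal is (Theorem 4.1).
2. **Identification in General Decision Problems.** For any finite numbers of labels and actions, decision frequencies determine both preferences and information (Theorem 4.4). This holds for generic losses, and for a class of classification losses that contains the 0–1 loss.
3. **The Value of Selecting Cases.** We prove matching upper and lower bounds for active and passive elicitation (Theorem 4.5). The exponent depends on the preference being learned. The gain from selecting cases, which is exponential for an expert with no private evidence, becomes quadratic.

## 2 RELATED WORK

Laidlaw and Russell [2021] give the sample complexity of IDT. They allow experts who ignore some of the observer's features, but not experts who use features that the observer lacks. Robertson et al. [2023] introduce the curve of decision frequency against model probability that we take as data. Metric elicitation uses comparisons between classifiers in place of decisions [Hiranandani et al., 2019].

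The closest work is that of Hansen and McMahon [2013], who proposed using variation in the prior to separate expertise from preferences. Their model is binary and parametric. We use the same source of variation, with an arbitrary signal and arbitrary numbers of labels and actions.

Other approaches in economics use richer data. These include outcomes [Chan et al., 2022, Rambachan, 2024], several votes on the same case [Iaryczower and Shum, 2012], and choices from a rich family of menus [Lu, 2016, 2019]. With action frequencies alone and unrestricted information, Gualdani and Sinha [2019] and Doval et al. [2024] characterize sets of compatible preferences and priors. We obtain point identification by holding the unknown signal fixed while the prior varies.

The proofs borrow three classical ideas. The first is the Hellinger transform of an experiment [Torgersen, 1991]. The second is the cross relation used to eliminate an unknown input in blind channel identification [Xu et al., 1995]. The third is Le Cam's two-point method [Tsybakov, 2009]. Slow rates caused by extreme covariate values also occur in other semiparametric problems [Khan and Tamer, 2010].

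## 3 LEARNING PREFERENCES FROM INFORMED DECISIONS

There are labels $y\in[K]$, with $K\ge2$, and finitely many actions. Let $u_a\in\mathbb R^K$ be the negative of the loss vector of action $a$, and let $\Delta$ be the probability simplex. For nonzero $q\in\mathbb R^K_+$, write
$$|q|=\sum_yq_y,\qquad B(q)=\operatorname{argmax}_a\,u_a\cdot q,\qquad C_a=\{q:a\in B(q)\}.$$
The *cells* $C_a$ form the expert's Bayes rule. Her behavior depends on her loss only through them, so they are all that one can hope to recover.

### 3.1 Privately Informed Experts

The machine sees features $X$ and knows $p=\mathbb P(Y=\cdot\mid X)$. The expert sees $X$ and a private signal $S$. Given $X$ and $Y=y$, the signal has an unknown law $P_y$ that does not depend on $X$. The machine observes neither $S$ nor $Y$.

Put $\lambda_y=dP_y/d(\sum_jP_j)$, and let $\mu$ be the image of $\sum_jP_j$ under $\lambda$. This is the standard measure of the signal, which describes it up to Blackwell equivalence [Blackwell, 1951]. It is a measure on $\Delta$ with $\int\lambda_y\,d\mu=1$ for every $y$. The expert's posterior is proportional to the coordinatewise product $p\circ\lambda$.

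**Definition 3.1.** An *informed expert* is a pair $(u,\mu)$ in which $\mu$ gives positive mass to the open simplex. She chooses an action in $B(p\circ\lambda)$, breaking ties by any rule that depends on $p$ and $S$. Her *decision frequency* $Z_a(p)$ is the probability that she chooses $a$, given $p$.

The condition on $\mu$ says that the signal sometimes leaves every label possible. Some such condition is necessary, since an expert who always knows the label reveals no trade-offs. The definition also covers a pool of randomly assigned experts who share a loss but differ in skill.

### 3.2 Why the Median Misleads

For binary decisions we use labels and actions $\{0,1\}$ and write $p=\mathbb P(Y=1\mid X)$ and $Z=Z_1$. The expert answers $1$ when her posterior exceeds a threshold $\tau^*\in(0,1)$. Her posterior has mean $p$, so Markov's inequality gives
$$Z(p)\le p/\tau^*,\qquad 1-Z(p)\le(1-p)/(1-\tau^*).\tag{1}$$

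Fix $p_0\in[\tau^*/2,\tau^*]$, and give the expert a test with no false negatives. Choose its false positive rate so that a positive result moves the prior $p_0$ to the posterior $\tau^*$. Then $Z$ is nondecreasing and jumps from $0$ to $p_0/\tau^*\ge1/2$ at $p_0$. Elicitation of the median threshold therefore converges to $p_0$. By symmetry, its limit can be any point of $[\tau^*/2,(1+\tau^*)/2]$.

## 4 SEPARATING PREFERENCES FROM INFORMATION

### 4.1 Binary Decisions

The threshold is encoded in the whole curve $Z$. For $s\in(0,1)$, define
$$\Phi(s)=\int_0^1\big(Z(p)-p\big)\,p^{s-2}(1-p)^{-s-1}\,dp.\tag{2}$$

**Theorem 4.1.** *For every binary informed expert,*
$$\Phi(s)=(s-\tau^*)\,\frac{(\tau^*)^{s-1}(1-\tau^*)^{-s}}{s(1-s)}\int\lambda_0^s\lambda_1^{1-s}\,d\mu .$$
*In particular, $\tau^*$ is the unique zero of $\Phi$.*

The private signal contributes only a positive factor. The conclusion is also stable when conditional independence holds only approximately.

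**Corollary 4.2.** *Suppose instead that, given $X$ and $Y=y$, the signal has density between $e^{-\zeta}\lambda_y$ and $e^{\zeta}\lambda_y$ with respect to $P_0+P_1$. Then $\Phi$ has a zero, and every zero $s$ satisfies $|\operatorname{logit}s-\operatorname{logit}\tau^*|\le4\zeta$.*

### 4.2 General Decision Problems

With more labels, the problem does not reduce to pairs of labels. Priors on two labels reveal only where the cells meet the edges of $\Delta$. An action such as ordering further tests may be optimal on no edge at all.

**Definition 4.3.** A loss is *generic* if, for each action $a$, every square submatrix of the matrix with rows $u_a-u_b$, $b\neq a$, is nonsingular. It is of *classification type* if the actions are the labels and $a\notin B(q)$ whenever $q_a=0$.

Generic losses form an open set of full measure. Classification type means that a label known to be wrong is never optimal. This holds for the 0–1 loss, for accuracy with positive class weights, and for all small perturbations of these.

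**Theorem 4.4.** *Let $(u,\mu)$ and $(u',\mu')$ be informed experts with the same labels and actions. Suppose their losses are both generic or both of classification type. If $Z=Z'$ almost everywhere on $\Delta$, then the following hold.*

1. *$C_a=C_a'$ for every action $a$. For classification type, moreover, $u_a'=\gamma u_a+v$ for some $\gamma>0$ and $v\in\mathbb R^K$ that do not depend on $a$.*
2. *If at least two cells are nonempty, then $\mu=\mu'$ on the open simplex. If in addition one of the signals never rules out a label, then $\mu=\mu'$.*

The proof starts from the fact that Bayesian updating is a convolution in log-odds coordinates. A Mellin transform therefore factors $Z_a$ into a term that depends only on $C_a$ and the Hellinger transform of the signal. The work is to show that this factorization is unique. The analytic continuation of the first factor to integer exponents sees only a neighborhood of an edge of $\Delta$, where the cell can be taken to be a half-space. A moment argument spreads this local information over the simplex, one face at a time.

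### 4.3 Implementation

Return to binary decisions, and let $v=\operatorname{logit}p$. Then (2) becomes
$$\Phi(s)=\int_{\mathbb R}(Z(p)-p)\,W_s(v)\,dv,\qquad W_s(v)=e^{sv}+e^{(s-1)v}.$$
In the *active* setting of CIDT, the machine may request a fresh case with any $p\in(0,1)$, adaptively if it wishes. In the *passive* setting of IDT, we take the values of $p$ to be independent and uniform on $(0,1)$.

**Algorithm 1: Elicitation from an informed expert**

1. In the active setting, put $R=\log n$ and draw $v_1,\dots,v_n$ independently from the density $\pi(v)\propto R^{-1}+(1+R-|v|)^{-2}$ on $[-R,R]$. In the passive setting, put $R=\frac12\log n$ and let $\pi(v)=p(1-p)$ be the density of the observed logits.
2. Record the decisions $h_i\in\{0,1\}$ and form
$$\hat\Phi(s)=\frac1n\sum_{i:|v_i|\le R}\frac{(h_i-p_i)\,W_s(v_i)}{\pi(v_i)}.$$
3. Return a minimizer $\hat\tau$ of $|\hat\Phi|$ on $I_n=[\eta_n,1-\eta_n]$, where $\eta_n=(\log n)^{-1/2}$.

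The algorithm needs no knowledge of the threshold or the signal.

### 4.4 Performance Guarantees

The *overlap* of a signal is $\int\min(\lambda_0,\lambda_1)\,d\mu=1-\mathrm{TV}(P_0,P_1)$. Let $\mathcal E_n(\tau,\beta)$ be the set of informed experts with overlap at least $\beta$ and $|\tau^*-\tau|\le1/\log n$. With $\theta=\min(\tau,1-\tau)$, define $r_n$ as follows.

| $r_n$ | $\tau\ne1/2$ | $\tau=1/2$ |
|---|---|---|
| Active | $n^{-\theta}$ | $n^{-1/2}\log n$ |
| Passive | $n^{-\theta/2}$ | $n^{-1/4}$ |

**Theorem 4.5.** *Fix $\tau,\beta\in(0,1)$. In either setting there are constants $C,c>0$ such that the following hold.*

1. *For every $A>0$, Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathcal E_n(\tau,\beta)}\mathbb P\big(|\hat\tau-\tau^*|>Ar_n\big)\le C/A.$$
2. *For all large $n$, every procedure that uses $n$ decisions satisfies*
$$\sup_{\mathcal E_n(\tau,\beta)}\mathbb P\big(|\hat\tau-\tau^*|\ge cr_n\big)\ge1/3.$$

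For $\tau\neq1/2$, accuracy $\epsilon$ thus costs on the order of $\epsilon^{-1/\theta}$ selected cases or $\epsilon^{-2/\theta}$ observed ones. The optimal design differs sharply from bisection. It is nonadaptive, and it spends a constant fraction of its queries on cases with $p$ within $O(1/n)$ of $0$ or $1$. These cases measure how often the expert has evidence strong enough to overrule the machine.

## 5 LIMITATIONS

We assume a Bayesian expert and a machine that knows $p$ and can see its full range. Some restriction on the signal is unavoidable. If its law may depend freely on $X$, then $Z(p)=p$ is compatible with every threshold. To see this, give the expert the posterior $1-\delta(1-p)$ with probability $p$ and the posterior $\delta p$ otherwise, where $0<\delta<\min(\tau^*,1-\tau^*)$.

Theorem 4.4 does not cover every degenerate loss, and it gives no rate for $K\ge3$. The rates in Theorem 4.5 are worst-case rates over signals, and they are very slow for thresholds near $0$ or $1$. The lower bound shows that faster guarantees require further assumptions or further data.

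## 6 CONCLUSIONS

An expert with private evidence looks to a machine like an expert with uncertain preferences. Under conditional independence, her decisions still determine her actual preferences, along with the quality of her evidence. Recovering them calls for cases across the whole range of model confidence. In the binary case, the cost of doing so is determined up to constant factors.

## A PROOFS

### A.1 Proofs of Theorem 4.1 and Corollary 4.2

Let $r=p/(1-p)$ and $\kappa=\tau^*/(1-\tau^*)$. Let $\mathrm{FP}(r)$ and $\mathrm{FN}(r)$ be the expert's error probabilities given $Y=0$ and $Y=1$. Then $Z(p)-p=(1-p)\mathrm{FP}-p\,\mathrm{FN}$. Since $dp=(1-p)^2dr$, we have $\Phi=\Phi_+-\Phi_-$, where
$$\Phi_+(s)=\int_0^\infty \mathrm{FP}(r)\,r^{s-2}\,dr,\qquad \Phi_-(s)=\int_0^\infty\mathrm{FN}(r)\,r^{s-1}\,dr.$$

Signals with $\lambda_0\lambda_1=0$ cause no errors. On any other signal, the expert answers $1$ for $r>t$ and $0$ for $r<t$, where $t=\kappa\lambda_0/\lambda_1$. Put $H=\int\lambda_0^s\lambda_1^{1-s}d\mu\in(0,1]$. By Tonelli's theorem,
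$$\Phi_+=\int\frac{\lambda_0t^{s-1}}{1-s}\,d\mu=\frac{\kappa^{s-1}H}{1-s},\qquad \Phi_-=\int\frac{\lambda_1t^s}{s}\,d\mu=\frac{\kappa^sH}{s}.$$
Subtracting proves the theorem.

Under the hypothesis of the corollary, the densities change by factors of at most $e^{\zeta}$, and the cutoff $t$ by a factor of at most $e^{2\zeta}$. So $\log\Phi_+$ changes by at most $(3-2s)\zeta$, and $\log\Phi_-$ by at most $(1+2s)\zeta$. The continuous function $\log(\Phi_+/\Phi_-)$ is therefore within $4\zeta$ of $\operatorname{logit}s-\operatorname{logit}\tau^*$. ∎

### A.2 Proof of Theorem 4.4

For $T\subseteq[K]$, let $\Delta_T$ be the closed face with vertices $e_y$, $y\in T$. We use the following terms.

- An action *appears* on $T$ if it is optimal somewhere on $\Delta_T$.
- Two actions *tie* on $T$ if both are optimal at some point of $\Delta_T$.
- An edge is *split* if its two vertices have different optimal actions.
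- The experts *agree* on $T$ if $B=B'$ on $\Delta_T$.

Unprimed objects refer to the first expert.

#### A.2.1 Geometry of the cells

**Lemma A.1.** *For both classes of losses, if $a\in B(q)$, then the vectors $u_a-u_b$, $b\in B(q)\setminus\{a\}$, restricted to $U=\operatorname{supp}q$, are linearly independent.*

*Proof.* These vectors annihilate $q_U$. For a generic loss there must therefore be fewer than $|U|$ of them, and then they are independent.

For classification type, $B(q)\subseteq U$. By compactness, the defining property survives if we add small constants $\epsilon_b$ to the utilities of the actions $b\in U$. Each subface $\Delta_{U'}$ of $\Delta_U$ is then covered by the closed perturbed cells indexed by $U'$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the perturbed cells indexed by $U$ have a common point $x\in\Delta_U$. There $(u_a-u_b)\cdot x=\epsilon_b-\epsilon_a$ for all $b\in U$. Hence the linear map $x\mapsto((u_a-u_b)\cdot x)_{b\in U\setminus\{a\}}$ on $\mathbb R^U$ is onto. ∎

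It follows that each vertex has a unique optimal action, that at most two actions are optimal at any point of an edge, and that ties have measure zero in every face.

Also, let $q\in\Delta_T$ and $\emptyset\ne B_0\subseteq B(q)$. By the lemma, $q$ can be perturbed slightly to a point in the relative interior of $\Delta_T$ where $B=B_0$. This has two consequences.

- To prove agreement on $T$, it suffices to consider points where neither expert has a tie.
- If the experts agree on $T$ and $a,b$ tie on $T$, then $(u_a'-u_b')|_T$ is a positive multiple of $(u_a-u_b)|_T$.

Call $T$ *layered* if every action that appears on $T$ appears on every split edge of $T$.

**Lemma A.2.** *Suppose $T$ is layered and the experts agree on its edges. Then they agree on $T$, and any two actions that tie on $T$ tie on one of its edges.*

*Proof.* If several points share an optimal action, then at any strictly positive convex combination of them, $B$ is the intersection of their sets $B$. This settles the case in which no edge is split.

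Otherwise, let $r\ge2$ actions appear on $T$. Along a split edge from $e_j$ to $e_k$, they succeed one another in order of strictly decreasing $u_{a,j}$ and strictly increasing $u_{a,k}$. So the labels $j$ and $k$ rank them in opposite orders. Three rankings cannot be pairwise opposite, so only two actions are optimal at vertices. Thus $T=T_+\sqcup T_-$, and the split edges are those joining $T_+$ to $T_-$. The actions occur in the same order $a_1,\dots,a_r$ on all of these edges.

For $1\le i<r$, the vector $u_{a_i}-u_{a_{i+1}}$ is positive on $T_+$ and negative on $T_-$. Its zero set $\Sigma_i\subset\Delta_T$ is therefore the convex hull of its zeros on the split edges. At these zeros $B=B'=\{a_i,a_{i+1}\}$, so the same holds throughout $\Sigma_i$. In particular, the $\Sigma_i$ are disjoint.

Put $\Sigma_0=\Delta_{T_+}$ and $\Sigma_r=\Delta_{T_-}$. The sections cut $\Delta_T$ into the slabs $\operatorname{conv}(\Sigma_{i-1}\cup\Sigma_i)$. At points of the $i$th slab outside $\Sigma_1,\dots,\Sigma_{r-1}$, we have $B=B'=\{a_i\}$. ∎

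#### A.2.2 A Mellin transform

Fix $T$ with $|T|\ge2$. The measure $\omega=dq/\prod_yq_y$ on $\Delta_T$ is Lebesgue measure in the coordinates $\log(q_y/q_k)$. It is thus invariant under $q\mapsto z\circ q/|z\circ q|$ for $z>0$. For $F$ smooth on the closed simplex $\Delta_T$ and $\sigma\in\mathbb C^T$ with all $\operatorname{Re}\sigma_y<0$, set
$$MF(\sigma)=\prod_{y\in T}\Gamma(-\sigma_y)^{-1}\int_{\Delta_T}F(q)\,q^{-\sigma}\,\omega(dq),\qquad q^{-\sigma}=\prod_yq_y^{-\sigma_y}.$$

The distributions $x_+^{-s-1}/\Gamma(-s)$ extend to an entire family in $s$, equal to $\delta^{(n)}$ at $s=n\in\mathbb N=\{0,1,\dots\}$ [Hörmander, 1990, §3.2]. Take a partition of unity on $\Delta_T$ such that on each piece some $q_k$ is bounded below, and use the other $q_y$ as coordinates there. This shows that $MF$ extends to an entire function on $\mathbb C^T$. The same is true when $F$ depends holomorphically on $\sigma$.

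From now on, $F$ is smooth on $\mathbb R_+^T\setminus\{0\}$ and homogeneous of integer degree $d$. We always restrict $MF$ to the hyperplane $\sum_y\sigma_y=d$.

**Lemma A.3.** *The transform has the following properties.*

(a) *$M[F(z\circ\cdot)]=z^\sigma MF$ for $z>0$.*

(b) *$M[\partial_yF](\sigma-e_y)=-MF(\sigma)$ and $M[q_y\partial_yF]=\sigma_yMF$.*

(c) *If $U\subset T$, $|U|\ge2$ and $\nu\in\mathbb N^{T\setminus U}$, then $MF(\sigma_U,\nu)=(-1)^{|\nu|}M[(\partial^\nu F)|_U](\sigma_U)$.*

(d) *If $MF\equiv0$, then $F$ is a polynomial. In particular, $MF\not\equiv0$ if $F\not\equiv0$ and $F$ vanishes on a nonempty open set.*

(e) *Let $J=T\setminus\{j,k\}$ be nonempty, and suppose $F$ vanishes near $\{q_y=0\}$ for each $y\in J$. Then $\tilde MF=MF\prod_{y\in J}\Gamma(-\sigma_y)$ is entire. If $\tilde MF(\sigma)=0$ whenever all $\sigma_y$, $y\in J$, are positive even integers, then $F=0$.*

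*Proof.* For (a) and (b), replace $F$ by $F|q|^{\sum\sigma_y-d}$, which has degree $\sum\sigma_y$. When all $\operatorname{Re}\sigma_y<0$, (a) is the invariance of $\omega$, and (b) is integration by parts in a chart $q_k=1$ with $k\ne y$. Both sides are entire in $\sigma\in\mathbb C^T$, so we may continue the identities and restrict them to the hyperplane.

Part (c) follows from (b) and the fact that $x_+^{-s-1}/\Gamma(-s)=\delta$ at $s=0$.

For (d), let $\alpha$ be a multi-index with $|\alpha|>d$. Then $\partial^\alpha F$ has degree $d'<0$, and its transform vanishes by (b). On $\operatorname{Re}\sigma_y=d'/|T|$, this transform is a nonzero factor times the Fourier transform of an integrable function. Hence $\partial^\alpha F=0$.

For (e), the powers of $q_y$ with $y\in J$ are smooth on the support of $F$, so $\tilde MF$ is entire. Choose a real $\sigma^0$ in the hyperplane with $\sigma_j^0,\sigma_k^0<0$ and with $\sigma^0_y$ a positive even integer for $y\in J$. Then $Fq^{-\sigma^0}\omega$ is a finite signed measure. By hypothesis, it annihilates
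$$(q_k/q_j)^{i\xi}\prod_{y\in J}(q_k/q_y)^{2m_y}\qquad(\xi\in\mathbb R,\ m\in\mathbb N^J).$$
The ratios $q_k/q_y$ are bounded on its support. By the Weierstrass theorem and uniqueness of Fourier transforms, the measure is zero. ∎

#### A.2.3 Factoring the decision frequencies

A *kernel* is a function $\rho\in C_c^\infty((0,\infty)^K)$ with $\rho\ge0$ and $\rho(\mathbf 1)>0$. Given a kernel, define
$$g_a(q)=|q|\,\mathbb I(q\in C_a),\qquad f_a(p)=\int g_a(p\circ z)\rho(z)\,dz,$$
with both functions equal to $0$ at the origin. They are homogeneous of degree one. Because $\rho$ has compact support, the values of $f_a$ near a closed face depend only on the values of $g_a$ near that face.

**Lemma A.4.** *The function $f_a$ is smooth on $\mathbb R_+^K\setminus\{0\}$. This remains true if the weight $|q|$ is replaced by any linear function.*

*Proof.* Work near a point with support $U$. Change variables to $x=(p\circ z)_U$, and note that $\epsilon=(p\circ z)_{U^c}$ is uniformly small. By a partition of unity, we may assume that $(x,\epsilon)$ stays near a point $q^0$ with support $U$, where only actions in $B(q^0)$ can be optimal.

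If $a\notin B(q^0)$, the contribution is zero. Otherwise, $C_a$ is locally $\{Ax+A'\epsilon\ge0\}$, where $A$ has a right inverse $A^+$ by Lemma A.1. The substitution $x\mapsto x-A^+A'\epsilon$ makes the domain independent of $p$. It leaves a compactly supported integrand that is smooth in $p$. ∎

For $|T|\ge2$, let $\Omega_T=\{\sigma\in\mathbb C^T:\sum\sigma_y=1,\ \operatorname{Re}\sigma_y>0\}$. On this set, define the Hellinger transform
$$H_T(\sigma)=\int_{\{\lambda_T>0\}}\lambda_T^\sigma\,d\mu .$$
It is holomorphic, and it is positive at real points by Definition 3.1.

**Lemma A.5.** *If $Z=Z'$ almost everywhere, then the experts agree at the vertices. Moreover, for every kernel,*
$$H_T\,M[f_a|_T]=H_T'\,M[f_a'|_T]\quad\text{on }\Omega_T,\tag{3}$$
$$Mf_a\cdot Mf_b'=Mf_a'\cdot Mf_b\quad\text{on }\Big\{\sigma\in\mathbb C^K:\sum\sigma_y=1\Big\}.\tag{4}$$

*Proof.* Extend $Z$ to be homogeneous of degree one. Ties have measure zero in every face, so $Z_a(p)=\int g_a(p\circ\lambda)\,d\mu$ for almost every $p$. Averaging against the kernel gives
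$$\int f_a(p\circ\lambda)\,d\mu=\int f_a'(p\circ\lambda)\,d\mu'\tag{5}$$
for $p>0$, and hence for all $p\ge0$ by continuity. Taking $p=e_y$ gives $f_a(e_y)=f_a'(e_y)$, which is agreement at the vertices.

Restrict (5) to the face $T$ and apply $\mathcal D=\prod_{y\in T}p_y\partial_y$. Every product of the operators $q_y\partial_y$ sends $f_a$ to a function that is $O(|q|)$, so we may differentiate under the integral. Signals with $\lambda_y=0$ for some $y\in T$ contribute nothing.

Now integrate against $p^{-\sigma}\omega(dp)$ with $\sigma\in\Omega_T$. The integral converges absolutely, because $|\mathcal Df_a|=O(\prod_{y\in T} q_y)$ on $\Delta_T$ and $\operatorname{Re}\sigma_y<1$. By the invariance of $\omega$ and Lemma A.3(b), the left side becomes
$$H_T(\sigma)\int(\mathcal Df_a)\,q^{-\sigma}\omega=H_T(\sigma)\,(-1)^{|T|}\prod_{y\in T}\Gamma(1-\sigma_y)\,M[f_a|_T](\sigma).$$
The right side is treated in the same way, which proves (3). Eliminating $H_{[K]}$ and $H'_{[K]}$ gives (4) on an open subset of the hyperplane, and therefore on all of it. ∎

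Let $jk$ be a split edge of $T$. Let $c$ be the optimal action at $e_j$, and let $b$ be the action that follows it along the edge. The *wall vector* of the edge is $w=(u_c-u_b)|_T$. It satisfies $w_j>0>w_k$. Within $\Delta_T$ and near the edge, $C_c=\{w\cdot q\ge0\}$. If $w$ has no zero coordinate, put
$$\bar w=(|w_y|)_{y\in T},\qquad \ell_w(\sigma)=\sum_{y\in T}\frac{\sigma_y}{w_y},\qquad L_w=\sum_{y\in T}\frac{p_y\partial_y}{w_y}.$$

**Lemma A.6.** *Suppose $w$ has no zero coordinate, and let $J=T\setminus\{j,k\}$ and $n\in\mathbb N^J$. On the line $\{\sigma_J=n,\ \sum\sigma_y=1\}$,*
$$M[f_c|_T](\sigma)=\ell_w(\sigma)\,\bar w^\sigma\,N_n(\sigma)\prod_{y\in J}\operatorname{sgn}(w_y)^{n_y},$$
*where $N_n$ does not depend on the loss. Neither side vanishes identically on the line.*

*Proof.* Let $V(p)=\int(w\cdot(p\circ z))_+\rho(z)\,dz$ on $\mathbb R_+^T$. This function is smooth away from the origin, by Lemma A.4 applied to the generic problem with utilities $w$ and $0$. Near the edge, $f_c|_T=L_wV$. By Lemma A.3(c), the transform on the line depends only on derivatives along the edge. So it equals $\ell_wMV$ there.

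On functions of $w\cdot(p\circ z)$, the operator $\partial_y$ acts as $(w_yz_y/w_jz_j)\,\partial_j$. On the edge, therefore,
$$\partial^nV=\prod_{y\in J}w_y^{n_y}\cdot(\partial_j^{|n|}U_n)(\bar w_jp_j,\bar w_kp_k),$$
where
$$U_n(x_j,x_k)=\int z^nz_j^{-|n|}(x_jz_j-x_kz_k)_+\,\rho(z)\,dz .$$
Lemma A.3(a,c) now gives the formula, with $N_n=(-1)^{|n|}M[\partial_j^{|n|}U_n]$.

The function $U_n(x_j,1)$ is zero for small $x_j$ and positive for large $x_j$. So none of its derivatives vanishes identically, and $N_n\not\equiv0$ by Lemma A.3(d). Finally, $\ell_w$ is nonconstant on the line because $w_j\ne w_k$. ∎

#### A.2.4 Uniqueness of the factorization

**Step 1: a criterion for agreement.** Let $w$ and $w'$ be the two experts' wall vectors for a split edge $jk$ of $T$, and suppose neither has a zero coordinate. We claim that if
$$H_T\,\ell_w\,\bar w^\sigma=H_T'\,\ell_{w'}\,\bar w'^{\,\sigma}\quad\text{on }\Omega_T,\tag{6}$$
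then $w'$ is a positive multiple of $w$ and the experts agree on $T$.

Since $H_T$ and $H_T'$ are positive at real points, $\ell_w$ and $\ell_{w'}$ have the same zeros in the open positive orthant. The kernel of $\ell_w$ meets this orthant, because $w$ has entries of both signs. Hence $w'=\gamma w$ for some $\gamma$, and $\gamma>0$ because $w_j,w_j'>0$. As $\sum\sigma_y=1$, equation (6) reduces to $H_T=H_T'$.

By (3) and Lemma A.3(d), $(f_a-f_a')|_T$ is then linear for every kernel. It vanishes at the vertices, so it is zero. Kernels with small support now show that the experts choose the same action wherever neither has a tie. This proves the claim.

**Step 2: edges.** The experts agree at the vertices, and hence on every edge that is not split. On a split edge, (3) and Lemma A.6 with $J=\emptyset$ give (6). So they agree on all edges.

**Step 3: triangles with a missing action.** Let $T=\{j,k,y\}$. Suppose $jk$ is split and some action $a$ appears on $T$ but not on $jk$. Put $\phi=f_a|_T$ and $\phi'=f_a'|_T$. By Step 2, both vanish near $\{q_y=0\}$. Also $M\phi\not\equiv0$, by Lemma A.3(d). Restricting (4) to $T$ by Lemma A.3(c) and multiplying by $\Gamma(-\sigma_y)$ gives
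$$\tilde M\phi\cdot M[f_c'|_T]=\tilde M\phi'\cdot M[f_c|_T].\tag{7}$$

Assume first that $w_y$ and $w_y'$ are both nonzero, and set
$$G=L_{w'}[\phi(\bar w'\circ\cdot)]-L_w[\phi'(\bar w\circ\cdot)].$$
This function vanishes near $\{q_y=0\}$, and
$$MG=\ell_{w'}\bar w'^{\,\sigma}M\phi-\ell_w\bar w^\sigma M\phi'.$$
On each line $\sigma_y=n$ with $n$ even, substitute Lemma A.6 into (7) and cancel $N_n$. This shows that $\tilde MG=0$ on the line. By Lemma A.3(e), $G=0$. Combining $MG=0$ with (3) and cancelling $M\phi$ yields (6). So $w'$ is a positive multiple of $w$, and the experts agree on $T$.

**Step 4: classification type.** Step 3 applies to every triple $j,k,y$, with $a=y$ and $w=(u_j-u_k)|_T$. It remains to treat zero coordinates.

If $w_y=w_y'=0$, then $w'$ is a positive multiple of $w$ by Step 2. Suppose $w_y'=0\ne w_y$. Then $f_c'|_T$ is affine in $p_y$ near the edge, so its transform vanishes on the lines $\sigma_y=n\ge2$. Equation (7), Lemma A.6 and Lemma A.3(e) give $\phi'=0$. This is impossible, since $y$ is optimal at $e_y$. The case $w_y=0\ne w_y'$ is symmetric.

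Letting $y$ vary, we get $u_j'-u_k'=\gamma_{jk}(u_j-u_k)$ with $\gamma_{jk}>0$. For $K=2$ this is Step 2. No three of the vectors $u_j$ are collinear, because each is uniquely optimal somewhere. Summing around triangles therefore shows that all the $\gamma_{jk}$ are equal. This proves part 1 for classification type.

**Step 5: generic losses.** For $K=2$, Step 2 suffices. Let $K\ge3$. Wall vectors now have no zero coordinates. So the experts agree on every triangle, by Lemma A.2 if it is layered and by Step 3 otherwise.

Call $T$ *settled* if the experts agree on $T$ and, whenever $a,b$ tie on $T$, the full vector $u_a'-u_b'\in\mathbb R^K$ is a positive multiple of $u_a-u_b$. If $T$ is settled, the two families of cells coincide on a neighborhood of $\Delta_T$ in $\Delta$. Vertices are settled. Edges are settled because the experts agree on all triangles that contain them. We show by induction that every face is settled.

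Let $|T|\ge3$, and suppose all proper subfaces of $T$ are settled. If $T$ is layered, it is settled by Lemma A.2. Otherwise, choose a split edge $jk$ of $T$ and an action $a$ that appears on $T$ but not on $jk$. Let $c$ be optimal at $e_j$, and put $J=T\setminus\{j,k\}$ and $D_b=f_b-f_b'$.

For $\nu\in\mathbb N^{T^c}$ with $|\nu|\le1$, write $F^\nu=(\partial^\nu F)|_T$. By the induction hypothesis, every $D_b^\nu$ vanishes near the boundary of $\Delta_T$. Equation (4) is equivalent to $MD_a\,Mf_b=MD_b\,Mf_a$. Setting $\sigma_{T^c}=\nu$ and multiplying by $\prod_{y\in J}\Gamma(-\sigma_y)$ gives
$$\tilde MD_a^\nu\cdot Mf_b^\nu=\tilde MD_b^\nu\cdot Mf_a^\nu\qquad\text{for all }b.\tag{8}$$

Take $b=c$ and restrict to a line $\sigma_J=n\in\mathbb N^J$. There $Mf_a^\nu=0$, by Lemma A.3(c), because $f_a$ vanishes near the edge. On the same line, $Mf_c^\nu$ is not identically zero, by Lemma A.6 applied to the face $[K]$. Hence $\tilde MD_a^\nu$ vanishes on all these lines, and $D_a^\nu=0$ by Lemma A.3(e).

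Now let the kernel have small support. Near a point of $\Delta_T$ where $a$ is uniquely optimal, $f_a(p)=\sum_yp_y\int z_y\rho$, so $f_a^\nu>0$ there. Since $f_a^\nu$ vanishes near the edge, Lemma A.3(d) gives $Mf_a^\nu\not\equiv0$. By (8) and Lemma A.3(e),
$$D_b^\nu=0\qquad\text{for all }b\text{ and all }|\nu|\le1.$$

The case $\nu=0$, for arbitrarily small kernels, shows that the experts agree on $T$. Next, suppose $b$ and $b'$ tie on $T$. Choose $q$ in the relative interior of $\Delta_T$ with $B(q)=\{b,b'\}$. Let $w=u_b-u_{b'}$, and let $w'$ be the positive multiple of $u_b'-u_{b'}'$ that equals $w$ on $T$. For a small kernel and $p$ near $q$,
$$D_b(p)=\int|p\circ z|\,\big[\mathbb I(w\cdot(p\circ z)\ge0)-\mathbb I(w'\cdot(p\circ z)\ge0)\big]\rho(z)\,dz.$$
For $y\notin T$, the case $\nu=e_y$ gives
$$0=\partial_yD_b(q)=(w_y-w_y')\int|q\circ z|\,z_y\,\delta(w\cdot(q\circ z))\,\rho(z)\,dz .$$
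The integral is positive, since the hyperplane passes through $z=\mathbf 1$. So $w=w'$, and $T$ is settled. Taking $T=[K]$ completes the proof of part 1.

**Step 6: the signal.** We now have $f_a=f_a'$ for all $a$. Suppose at least two cells are nonempty, and let $C_a$ be one of them. For a small kernel, $f_a$ is nonzero and vanishes on an open set, so $Mf_a\not\equiv0$. By (3), $H_{[K]}=H_{[K]}'$.

For real $\sigma^0\in\Omega_{[K]}$, the function $\xi\mapsto H_{[K]}(\sigma^0+i\xi)$ is the Fourier transform of $\lambda^{\sigma^0}\mu$ in log-ratio coordinates on the open simplex. Hence $\mu=\mu'$ there. Both measures have total mass $K$, which gives the last assertion. ∎

### A.3 Proof of Theorem 4.5

Throughout, $n$ is large, and $\lesssim$ hides constants that depend only on $\tau$ and $\beta$.

#### A.3.1 Upper bound

Since $\lambda_0^s\lambda_1^{1-s}\ge\min(\lambda_0,\lambda_1)$, Theorem 4.1 gives
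$$|\Phi(s)|\ge4\beta\,|s-\tau^*|.\tag{9}$$
By (1),
$$\mathbb E[(h-p)^2\mid v]\le\mathbb E[\,|h-p|\mid v]=Z(1-p)+(1-Z)p\lesssim e^{-|v|}.$$
Also $W_s(v)\le2e^{(1-\theta_s)|v|}$, where $\theta_s=\min(s,1-s)$, and $\partial_sW_s=vW_s$. Let $E=\hat\Phi-\Phi$. Bounding the truncation bias and the standard deviation separately, we obtain, for $m=0,1,2$,
$$\mathbb E|E^{(m)}(s)|\lesssim\int_R^\infty v^me^{-\theta_sv}\,dv+R^m\left(\frac1n\int_{-R}^R\frac{e^{(1-2\theta_s)|v|}}{\pi(v)}\,dv\right)^{1/2}.\tag{10}$$

Take $m=0$ and $s=\tau^*$. Since $|\theta_{\tau^*}-\theta|R\le1$, we may replace $\theta_{\tau^*}$ by $\theta$ at the cost of a constant. The first term is $\lesssim e^{-\theta R}\lesssim r_n$. The integral in the second term is bounded as follows.

- *Active, $\theta<1/2$.* From $1/\pi\le4(1+R-|v|)^2$, it is $\lesssim n^{1-2\theta}$.
- *Active, $\theta=1/2$.* From $1/\pi\le4R$, it is $\lesssim R^2$.
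- *Passive.* From $1/\pi\le4e^{|v|}$, it is $\lesssim n^{1-\theta}$.

In every case, $\mathbb E|E(\tau^*)|\lesssim r_n$.

For $s\in I_n$ and $m\le2$, the right side of (10) is at most $(\log n)^{O(1)}n^{-\eta_n/2}$, which tends to zero. Therefore
$$\mathbb E\sup_{I_n}|E'|\le\mathbb E|E'(1/2)|+\int_{I_n}\mathbb E|E''(s)|\,ds\to0,$$
uniformly over $\mathcal E_n(\tau,\beta)$.

Suppose $\sup_{I_n}|E'|\le2\beta$. We have $\tau^*\in I_n$, so $|\hat\Phi(\hat\tau)|\le|\hat\Phi(\tau^*)|=|E(\tau^*)|$. By (9),
$$4\beta|\hat\tau-\tau^*|\le|\hat\Phi(\hat\tau)|+|E(\hat\tau)|\le2|E(\tau^*)|+2\beta|\hat\tau-\tau^*|.$$
Thus $|\hat\tau-\tau^*|\le|E(\tau^*)|/\beta$, and Markov's inequality proves part 1. ∎

#### A.3.2 Lower bound

By exchanging the labels, assume $\tau\le1/2$. Put $\kappa=\tau/(1-\tau)$ and $x=\operatorname{logit}p-\operatorname{logit}\tau$. We construct two experts whose decision frequencies differ only slightly.

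Given a threshold $\tau'$ and a finite measure $m$ on $(-\infty,0]$, define a signal that takes values $t\le0$ according to
$$P_1(dt)=\tau'\,m(dt),\qquad P_0(dt)=(1-\tau')\kappa e^t\,m(dt),$$
and otherwise reveals the label. This is valid if both measures have mass at most one. On signal $t$, the expert answers $1$ exactly when $x\ge t$. Hence
$$\frac{Z(p)-p}{p}=(1-\tau')\int_{t\le x}e^{t-x}\,m(dt)-\tau'\,m((x,0]).\tag{11}$$

Fix $\beta_0\in(\beta,1)$ and let $b=\beta_0/\tau$. The first expert has threshold $\tau$ and $m=b\delta_0$. Her overlap is $\beta_0$, and $Z(p)=(1-\beta_0)p$ for $x<0$.

The second expert has threshold $\tau'=\tau+\epsilon$. For $L>0$, define
$$m_L=b\delta_0+\epsilon b\left[e^{-\tau't}\,\mathbb I(-L<t<0)\,dt+\frac{e^{\tau'L}}{1-\tau'}\,\delta_{-L}\right].$$
Direct integration shows that the measure in brackets contributes the following to the right side of (11):
$$e^{-x}\ \ (x\ge0),\qquad 1\ \ (-L\le x<0),\qquad 1-\frac{e^{\tau'L}}{1-\tau'}\ \ (x<-L).$$
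After multiplication by $\epsilon b$, this exactly cancels the effect of the change of threshold for $x\ge-L$.

Give the second expert the measure $\mathbb E\,m_L$, where $L$ may be random. By linearity of (11),
$$Z(p)-Z'(p)=p\,d(x),\qquad d(x)=\frac{\epsilon b}{1-\tau'}\,\mathbb E\big[e^{\tau'L}\,\mathbb I(L<-x)\big].$$

Take $\epsilon=2cr_n$ for a small constant $c>0$, and choose $L$ as in the table. In each case, $e^{\epsilon L}\lesssim1$ and $\epsilon\,\mathbb Ee^{\tau'L}\lesssim c$.

| Setting | $L$ | Bound on $d(x)$ for $x<0$ |
|---|---|---|
| Active, $\tau<1/2$ | $\log n$ | $\lesssim c\,\mathbb I(x<-\log n)$ |
| Active, $\tau=1/2$ | uniform on $(0,\log n)$ | $\lesssim c\,n^{-1/2}e^{-x/2}$ |
| Passive | $\frac12\log n$ | $\lesssim c\,\mathbb I(x<-\frac12\log n)$ |

The mass added to $b\delta_0$ is $\lesssim c$, so the second signal is valid for small $c$. Its overlap is at least $b\min(\tau',(1-\tau')\kappa)$, which tends to $\beta_0$. Both experts therefore belong to $\mathcal E_n(\tau,\beta)$.

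A query with $x\ge0$ has the same response law under both experts. For $x<0$,
$$\mathrm{KL}\big(\mathrm{Ber}(Z')\,\|\,\mathrm{Ber}(Z)\big)\le\frac{(Z-Z')^2}{Z(1-Z)}\lesssim e^xd(x)^2.$$
In both active cases, this is $\lesssim c^2/n$ for every $x$. In the passive case, $x$ has density $\lesssim e^x$, so the average is again $\lesssim c^2/n$.

By the chain rule, the two laws of the transcript of any procedure, adaptive or not, have divergence $\lesssim c^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/3$. The events $\{|\hat\tau-\tau|<cr_n\}$ and $\{|\hat\tau-\tau'|<cr_n\}$ are disjoint. So the two failure probabilities sum to at least $2/3$, which proves part 2. ∎
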